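\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2.9cm]{geometry}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{On synchronization and Markov mixing in switching networks with long delays and weak noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the linear stability of synchronization for identical nonlinear units, coupled with a long delay $\tau$ over a network that switches according to a finite Markov chain. We assume that the undelayed part of the linearization contracts in a moment sense (weak chaos), that the units share a noise in their input and coupling gain, which may be as small as any fixed power of $1/\tau$, and that the time scale of switching is much longer than $\log^4\tau$ and at most of order $\tau$. We prove that, as $\tau\to\infty$, the transverse growth factor over one delay is given by the longitudinal growth factor times the Hajnal diameter of the network sampled once per delay. The upper bound holds for all stochastic coupling matrices, and equality holds if they are invertible or rational, or if the network is fixed. For fixed networks this establishes, under the same assumptions, the spectral gap criterion proposed for chaos synchronization. Without noise, that criterion can fail in both directions.
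\end{abstract}

\section{Synchronization with delays and switching}\label{sec:intro}

Identical units that exchange signals at a finite speed can be modelled in continuous time by
\begin{equation}\label{cont}
dx_i(t)=\Big[f(x_i(t))+\kappa(t)\sum_{j=1}^n p_{ij}(t)\,g(x_j(t-\tau))\Big]dt+\sigma\,dW(t),
\end{equation}
or in discrete time by
\begin{equation}\label{disc}
x_i(t)=f(x_i(t-1))+\kappa_t\sum_{j=1}^n p_{ij}(t)\,g(x_j(t-\tau))+\sigma\zeta_t .
\end{equation}
Here $x_i\in\mathbb R^d$ is the state of one of $n\ge2$ units, the maps $f,g$ are $C^1$ with $Df$, $g$, $Dg$ bounded, and the network at time $t$ is described by the stochastic matrix $P_t=[p_{ij}(t)]$. The input noise is a standard Wiener process $W$ or a sequence of standard Gaussian vectors $\zeta_t$. The gains $\kappa_t$ are Gaussian with mean $1$ and variance $\sigma^2$, and all these noise variables are independent. The deterministic model is the case $\sigma=0$. We take $\tau\ge2$ to be an integer, and in \eqref{cont} we keep the gain and the network constant on each unit interval $(t-1,t]$.

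Since the noise is common to all units, there are \emph{synchronous solutions} $x_i=s$ for all $i$, and their motion does not depend on the network. Perturbations of $s$ that are the same for all units grow with the \emph{longitudinal} Lyapunov exponent $\lambda_\parallel$, which is positive when $s$ is chaotic. The differences between units grow with the \emph{transverse} exponent $\lambda_\perp$. We say that synchronization is \emph{stable} if $\lambda_\perp<0$; thus stability refers throughout to the linearized equations.

For linear consensus on a fixed network, Atay \cite{Atay} describes convergence, with and without delays, through a dual Markov process. He closes by pointing to two neighboring subjects: synchronization, where the variational equation is non-autonomous, and time-varying networks, where the spectral gap is replaced by the Hajnal diameter $\varrho$ \cite{Hajnal}. For the undelayed maps $x_i(t)=\sum_j p_{ij}(t)f(x_j(t-1))$, Lu, Atay, and Jost \cite{LAJ07,LAJ08} join the two in the criterion $\lambda_\parallel+\log\varrho<0$. In that model the linearized flow is a product of a factor due to the unit and a factor due to the network. This structure is absent from \eqref{cont} and \eqref{disc}. A perturbation now reaches the present along many routes, which meet the trajectory and the network at different times, and whose contributions can cancel.

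For a fixed network and a long delay, the physics literature nevertheless proposes the criterion
\begin{equation}\label{gap}
|\gamma_2|<e^{-\tau\lambda_\parallel},
\end{equation}
where $\gamma_2$ is the transverse eigenvalue of $P$ of largest modulus \cite{Kinzel,Englert,Heil11}. It is meant for \emph{weak chaos}, in which the undelayed part of the variational equation is stable. The criterion is exact in the limit for Bernoulli maps, whose variational equation has constant coefficients \cite{Englert}, and is supported in general by a scaling argument \cite{Heil11,Heil13}. The related claim that the master stability function becomes rotationally symmetric was derived in \cite{Flunkert} for equilibria and periodic orbits, and transferred to chaotic attractors through their periodic orbits. Rigorous large-delay results for equilibria and periodic orbits are given in \cite{Lichtner,Sieber,Maia}. When the network switches among noncommuting matrices, a master stability function is no longer available. Such networks were studied numerically and through a linear model in \cite{Jimenez,DHuys}, where the effective network was found to be an arithmetic mean for fast switching and a geometric mean for switching once per delay, with a sensitive dependence on the time scales in between.

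We show that the Markov description survives nonlinearity, delay, and switching taken together. Our main result, Theorem~\ref{thm:main}, is the formula
\begin{equation}\label{formula}
e^{\tau\lambda_\perp}=(\varrho+o(1))\,e^{\tau\lambda_\parallel}+O(\tau^{-1/2}),\qquad \tau\to\infty,
\end{equation}
where $\varrho$ is the Hajnal diameter of the network observed once per delay. It is proved under a moment form of weak chaos, for noise levels $\sigma\le1$ that are at least some fixed power of $1/\tau$, and for finite Markov switching on time scales much longer than $\log^4\tau$ and at most of order $\tau$. The lower bound needs a further condition on the coupling matrices, which holds if they are invertible or rational or if the network is fixed. No mixing or hyperbolicity of the synchronous motion is required.

Sections~\ref{sec:var} and \ref{sec:markov} state the hypotheses on the units and on the network. In Section~\ref{sec:paths} we expand perturbations over their possible histories and show that weak noise prevents cancellations among them. The formula is proved in Section~\ref{sec:main}. Section~\ref{sec:strong} treats strong chaos and processing delays, and Section~\ref{sec:example} shows that \eqref{gap} and \eqref{formula} can fail when $\sigma=0$.

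\section{The variational equation}\label{sec:var}

For each $\tau$ we fix a synchronous solution such that $(s,\kappa)$ is stationary and ergodic under integer time shifts, and whose past is independent of the future noise. Both models then have a variational equation of the form
\begin{equation}\label{var}
\xi_t=(I\otimes A_t)\,\xi_{t-1}+\kappa_t(P_t\otimes B_t)\,\xi_{t-\tau},\qquad \xi_t\in X^n,\quad t\in\mathbb N,
\end{equation}
where $X$ is a complex Banach space. For \eqref{disc} one has $X=\mathbb C^d$, $A_t=Df(s(t-1))$, and $B_t=Dg(s(t-\tau))$. For \eqref{cont} we take $X=C([0,1],\mathbb C^d)$ and let $\xi_t$ be the perturbation on $[t-1,t]$. If $\Phi$ is the evolution matrix of $\dot v=Df(s(t))v$, variation of constants gives \eqref{var} with
\begin{align*}
(A_t\phi)(u)&=\Phi(t-1+u,t-1)\,\phi(1),\\
(B_t\phi)(u)&=\int_0^u\Phi(t-1+u,t-1+r)\,Dg(s(t-1-\tau+r))\,\phi(r)\,dr .
\end{align*}

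Longitudinal perturbations obey \eqref{var} with $P_t$ replaced by the number $1$. The differences between the first $n-1$ units and the last one obey \eqref{var} with $P_t$ replaced by
\[
Q_t=[\,p_{ij}(t)-p_{nj}(t)\,]_{i,j<n}.
\]
The correspondence $P\mapsto Q$ respects products. Hence $|Q|\le1$ for any product of such matrices, where $|Q|$ denotes the largest modulus of an entry.

Let $U_\parallel$ and $U_\perp$ be the solution operators of these two equations from time $0$ to time $T=N\tau$. They are finite arrays of operators on $X$, indexed by times and units, and we let $\|U\|$ be the largest norm of an entry. The exponents are the limits
\[
\tau\lambda_\parallel=\lim_{N\to\infty}\frac1N\log\|U_\parallel\|,\qquad
\tau\lambda_\perp=\lim_{N\to\infty}\frac1N\log\|U_\perp\| .
\]
By the subadditive ergodic theorem they exist almost surely in $[-\infty,\infty)$ and are constant, provided the coefficients and the network are jointly ergodic.

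From here on we use only \eqref{var}. We suppose that $(A_t,B_t,\kappa_t)$ is stationary and ergodic, with $\|A_t\|\le K$ and $\|B_t\|\le K$. Its law may depend on $\tau$, but the positive constants $K,\alpha,\beta$ may not.
\begin{quote}
\textbf{(H1)} $\E\|A_t\cdots A_1\|^\beta\le Ke^{-\alpha\beta t}$ for all $t\ge1$.
\end{quote}
\begin{quote}
\textbf{(H2)} $\E\kappa_t^2\le K$. For $1\le t\le T$, the conditional law of $\kappa_t$ given $(A_r,B_r)_{1\le r\le T}$ and the other gains $\kappa_r$, $1\le r\le T$, has a density bounded by $\tau^K$.
\end{quote}
Condition (H1) is a quantitative form of weak chaos; for \eqref{cont} it amounts to the same bound on $\Phi(t,0)$. It permits long expanding episodes, and it is automatic when $f(x)=-ax$ with $a>0$, as in the Ikeda and Mackey--Glass equations. Condition (H2) says that the gain cannot be read off too precisely from the trajectory.

\begin{lem}\label{lem:bayes}
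If $\tau^{-b}\le\sigma\le1$ for some fixed $b$, then \eqref{cont} and \eqref{disc} satisfy (H2) for a suitable $K$.
\end{lem}
\begin{proof}
Fix the history of $s$ up to time $0$. Given $\kappa_1,\dots,\kappa_T$, the law of $s$ on $[0,T]$ has the density
\[
\exp\Big(\sigma^{-2}\sum_{t=1}^T\big(\kappa_tS_t-\tfrac12\kappa_t^2J_t\big)\Big)
\]
with respect to its law for zero gain. For \eqref{cont} this is Girsanov's theorem, with $S_t=\int_{t-1}^t g(s(r-\tau))\cdot(ds(r)-f(s(r))\,dr)$ and $J_t=\int_{t-1}^t|g(s(r-\tau))|^2dr$. For \eqref{disc} it is the Gaussian likelihood ratio, with the integrals replaced by single terms. The quantities $S_t$ and $J_t$ are functionals of the trajectory. By Bayes' formula, given the trajectory, the gains are independent Gaussians with variances $\sigma^2/(1+J_t)\ge\sigma^2/(1+\sup|g|^2)$. Since $A_r$ and $B_r$ are determined by the trajectory, (H2) follows.
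\end{proof}

Below, $C$ denotes positive constants that may change from line to line but do not depend on $\tau$ or $N$. Statements are for large $\tau$, and the limit $N\to\infty$ is always taken first.

\section{The dual Markov chain}\label{sec:markov}

Let $P^{(1)},\dots,P^{(m)}$ be stochastic matrices that do not depend on $\tau$, and let $Q^{(1)},\dots,Q^{(m)}$ be their transverse parts.
\begin{quote}
\textbf{(H3)} $P_t=P^{(\iota_t)}$, where $(\iota_t)_{t\in\mathbb Z}$ is a stationary Markov chain independent of $(A,B,\kappa)$. From any state, it moves in one step with probability at most $\nu=\nu_\tau$, where $\nu\log^4\tau\to0$. Its $\tau$-step transition matrix converges, as $\tau\to\infty$, to a matrix $\Pi$ with positive entries.
\end{quote}
For large $\tau$ the chain is mixing, so joint ergodicity holds. Fixed networks are the case $m=1$. The main example is the one-step transition matrix $e^{r\mathcal G}$, for an irreducible generator $\mathcal G$ and a rate $r$ with $r\log^4\tau\to0$ and $r\tau\to c\in(0,\infty]$. Then $\Pi=e^{c\mathcal G}$, which for $c=\infty$ means independent sampling from the stationary distribution.

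Let $(j_k)$ be the stationary chain with transition matrix $\Pi$, and put $R_k=Q^{(j_k)}\cdots Q^{(j_1)}$. The \emph{Hajnal diameter} is the almost sure limit
\[
\varrho=\lim_{k\to\infty}|R_k|^{1/k}\in[0,1],\qquad\text{and we write }\chi=\log\varrho .
\]
It is the rate at which the rows of $P^{(j_k)}\cdots P^{(j_1)}$ approach each other. Thus it is the rate at which a Markov chain on the units, run backward through these matrices, forgets its starting point. Dually, it is the convergence rate of the undelayed consensus problem $x(k)=P^{(j_k)}x(k-1)$. For $m=1$ one has $\varrho=|\gamma_2|$.

Lower bounds will require the following condition.
\begin{quote}
\textbf{(H4)} There is $c_0>0$ such that the nonzero singular values of every product of $k\ge1$ of the matrices $Q^{(i)}$ are at least $c_0^k$.
\end{quote}
This is clear if the $P^{(i)}$ are invertible, and follows from the Jordan form if $m=1$. It also holds if the entries are rational. Indeed, if $b$ is a common denominator, then $b^k$ times the product is an integer matrix. Its nonzero singular values are at most $nb^k$, and their product is at least $1$.

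The next lemma is a large deviation estimate, whose second half follows the method of Furstenberg and Kifer \cite{FK}. We include a proof because our matrices may be singular and may have common invariant subspaces.

\begin{lem}\label{lem:ld}
If $\chi_+>\chi$, then $\Pb(|R_k|>e^{k\chi_+})$ decays exponentially in $k$. If (H4) holds and $\chi_-<\chi$, then so does $\Pb(|R_k|<e^{k\chi_-})$.
\end{lem}
\begin{proof}
The choice of norm is immaterial. Let $\|Q\|$ be the operator norm induced by the oscillation $\max_ix_i-\min_ix_i$, so that $\|Q^{(i)}\|\le1$. Take $\chi<\chi'<\chi_+$. By Fatou's lemma there is $l$ with $\E[\log\|R_l\|\mid j_0=i]<l\chi'$ for all $i$. Since $R_l$ takes finitely many values, $\E[\|R_l\|^q\mid j_0=i]\le e^{ql\chi'}$ for some small $q>0$. Iterating gives $\E\|R_k\|^q\le Ce^{qk\chi'}$, and Markov's inequality proves the first statement.

In the second statement $\chi>-\infty$. No product vanishes, because every word occurs in $(j_k)$ almost surely. Choose a word whose product $G$ has minimal rank, and let $Y$ be the range of $G$. Let $k_0<k_1<\cdots$ be the times at which successive non-overlapping copies of this word are completed. The pieces of the chain between these times are independent and identically distributed. Their lengths, and $k_0$, have exponential tails; let $\bar k$ be the mean length.

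By minimality of the rank, the product over the $l$th piece restricts to an invertible map $h_l$ of $Y$. Applying (H4) to $h_lG$ and to $R_{k_0}$ gives
\[
\log\|h_l^{-1}\|\le C(k_l-k_{l-1}),\qquad
e^{-Ck_0}\|h_l\cdots h_1\|\le\|R_{k_l}\|\le\|h_l\cdots h_1\| .
\]
So the top exponent of $(h_l)$ is $\Lambda=\bar k\chi$. Now $\|R_k\|$ is nonincreasing, and deviations of $k_l/l$ from $\bar k$ are exponentially unlikely. It therefore suffices to show that $\Pb(\|h_l\cdots h_1\|<e^{l(\Lambda-2\delta)})$ decays exponentially for each $\delta>0$.

Write the $h_l$ in a common block triangular form with irreducible diagonal blocks. The top exponent of a block triangular product of independent, identically distributed invertible matrices, with $\log\|h^{\pm1}\|$ integrable, is the largest exponent of its diagonal blocks \cite{FK}. Passing to that block, we may assume irreducibility. We claim that for some $l$,
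\begin{equation}\label{unif}
\min_{\|v\|=1}\E\log\|h_l\cdots h_1v\|>l(\Lambda-\delta).
\end{equation}
Suppose not. For each $l$, start from a minimizer and average the laws of the first $l$ directions. These averages accumulate at a stationary measure on the unit sphere under which $\E\log\|h_1v\|$ has mean at most $\Lambda-\delta$. The ergodic theorem, applied to a suitable ergodic component, gives $v\neq0$ with $\limsup l^{-1}\log\|h_l\cdots h_1v\|\le\Lambda-\delta$ almost surely. The vectors with this property form a subspace, which is invariant under each of the countably many values of $h_1$. It is therefore the whole space, contradicting the definition of $\Lambda$.

By \eqref{unif} and the exponential tails, there is $q>0$ with $\E\|h_l\cdots h_1v\|^{-q}\le e^{-ql(\Lambda-\delta)}$ for all unit vectors $v$. Iteration and Markov's inequality finish the proof.
\end{proof}

\section{Histories of a perturbation}\label{sec:paths}

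A \emph{path} $\pp$ is a sequence of integers $t_0<t_1<\dots<t_e$ with $-\tau<t_0\le0<t_1$ and $T-\tau<t_e\le T$, each of whose steps is either a \emph{wait} of length $1$ or a \emph{hop} of length $\tau$. Let $w(\pp)$ be its number of waits. We assign the operator $A_t$ to a wait arriving at $t$, and $\kappa_tB_t$ to a hop arriving at $t$, and denote by $Z_\pp$ the time-ordered product of these operators. Similarly, $Q_\pp$ is the product of the $Q_t$ over the arrival times of the hops. Iterating \eqref{var} shows that the blocks of $U_\parallel$ and $U_\perp$ leading from $t_0$ to $t_e$ are
\begin{equation}\label{expansion}
\sum_\pp Z_\pp\qquad\text{and}\qquad\sum_\pp Q_\pp\otimes Z_\pp,
\end{equation}
summed over the paths with these end points. Note that $\|Q_\pp\otimes Z_\pp\|=|Q_\pp|\,\|Z_\pp\|\le\|Z_\pp\|$.

Weak chaos makes waiting expensive, in the following sense.

\begin{lem}\label{lem:apriori}
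Assume (H1) and (H2), and let $M=\sum_\pp e^{\alpha w(\pp)}\|Z_\pp\|$. Then almost surely $\log M\le CN\log\tau$ for all large $N$. In particular, $\tau\lambda_\parallel\le C\log\tau$.
\end{lem}
\begin{proof}
The steps of a path that arrive in $((k-1)\tau,k\tau]$ consist of at most one hop followed by a run of waits. Hence a path has at most $N$ hops, and there are at most $\tau(2\tau+2)^N$ paths. Moreover $e^{\alpha w(\pp)}\|Z_\pp\|\le\prod_{k=1}^N\Gamma_{k\tau}$, where
\[
\Gamma_t=\max_{t-\tau\le r\le r'\le t}e^{\alpha(r'-r)}\|A_{r'}\cdots A_{r+1}\|\;\cdot\max_{t-\tau<r\le t}(1+K|\kappa_r|)\ \ge1 .
\]
Bounding the maxima by sums and using Jensen's inequality, we get $\E\log\Gamma_t\le C\log\tau$. For $0\le j<\tau$ one has $\Gamma_{k\tau}\le\Gamma_{k\tau-j}\Gamma_{k\tau-j+\tau}$. Averaging the logarithms over $j$ and applying the ergodic theorem gives $\limsup N^{-1}\sum_{k\le N}\log\Gamma_{k\tau}\le2\,\E\log\Gamma_0$.
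\end{proof}

We next turn to the noise. Let $U$ be either $U_\parallel$ or $U_\perp$. For $z\in\mathbb C^T$, let $U(z)$ be obtained by replacing each $\kappa_t$ with $z_t\kappa_t$, while leaving $A_t$ and $B_t$ unchanged. Put
\[
\varepsilon=\tau^{-K-4},\qquad U^*=\max\{\|U(z)\|:\ |z_t-1|\le\varepsilon\text{ for all }t\}.
\]
The next lemma says that the actual gains produce almost as much growth as the worst nearby ones. It is similar in spirit to the Wegner estimate for random Schr\"odinger operators \cite{Wegner} and to the regularization of non-normal matrices by noise \cite{Sniady}.

\begin{lem}\label{lem:noise}
If (H2) holds and the network is independent of $(A,B,\kappa)$, then
\[
\E\log\big(U^*/\|U\|\big)\le CN/\tau,
\]
with the convention $0/0=1$.
\end{lem}
\begin{proof}
Let $U^{[t]}$ be the maximum obtained when only $z_1,\dots,z_t$ are varied, so that $U^{[0]}=\|U\|$ and $U^{[T]}=U^*$. Fix $t$ and regard $U(z_1,\dots,z_{t-1},1,\dots,1)$ as a function on the polydisc, with the supremum norm. By \eqref{expansion} this function equals $a+\kappa_tb$, where $a$ and $b$ do not involve $\kappa_t$. Thus
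\[
U^{[t-1]}=\|a+\kappa_tb\|,\qquad U^{[t]}\le\|a+\kappa_tb\|+\varepsilon|\kappa_t|\,\|b\| .
\]
If $b=0$, these two quantities agree. Otherwise let $\kappa_*$ be the smallest real minimizer of $\kappa\mapsto\|a+\kappa b\|$. The triangle inequality gives $|\kappa_t-\kappa_*|\,\|b\|\le2\|a+\kappa_tb\|$. Since $\log(1+x)\le\sqrt x$,
\[
\log\frac{U^{[t]}}{U^{[t-1]}}\le\Big(\frac{2\varepsilon|\kappa_t|}{|\kappa_t-\kappa_*|}\Big)^{1/2}.
\]
The density bound in (H2) implies $\E|\kappa_t-\kappa_*|^{-3/4}\le9\tau^{3K/4}$, the expectation being restricted to $b\ne0$. By H\"older's inequality with exponents $3$ and $3/2$, the expected increment is at most $C(\varepsilon\tau^K)^{1/2}=C\tau^{-2}$. Now sum over $1\le t\le N\tau$.
\end{proof}

We shall group the paths into classes on which $Q_\pp$ is constant. Enlarging $\nu$ if necessary, we may assume $\nu\ge1/\tau$ in (H3). Set
\begin{equation}\label{scales}
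\ell=\lceil\nu^{-1/2}\log\tau\rceil,\qquad\omega=\nu^{1/2}\log^2\tau .
\end{equation}
Then $\omega\to0$, and for large $\tau$ we have $2\ell\le\tau$, $\ell\nu\le2\omega/\log\tau$, and $\omega\ge\tau^{-1/2}$.

Partition $\mathbb Z$, periodically with period $\tau$, into intervals of lengths between $\ell$ and $2\ell$, called \emph{cells}. A wait that leads from one cell into the next is a \emph{crossing}. Since hops do not change the time modulo $\tau$, a path with $c$ crossings satisfies
\begin{equation}\label{cross}
\ell(c-1)\le w(\pp)\le2\ell(c+1).
\end{equation}
The \emph{itinerary} of a path consists of its two end points and its set of crossings. A path leaves a cell $I$ either by the crossing at the right end of $I$ or by a hop into $I+\tau$. The itinerary therefore determines the distinct cells $I_1<\dots<I_k$ in which the hops arrive.

Call a cell \emph{unsettled} if $\iota_t$ is not constant on it. Two paths belong to the same \emph{class} if they have the same itinerary and the same hops into unsettled cells. The crossings and these hops are the \emph{pinned steps} of the class. On a class $\cC$ the matrix $Q_\pp$ has a constant value $Q_\cC$. With $Z_\cC=\sum_{\pp\in\cC}Z_\pp$, the contribution $U_\cC$ of the class to $U$ is $Z_\cC$ in the longitudinal case and $Q_\cC\otimes Z_\cC$ in the transverse case. The following deterministic estimate is the central step: it bounds the contribution of a single class by the whole sum, maximized over nearby gains.

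\begin{prop}\label{prop:extract}
There is a number $\theta=\theta_\tau$ with $0<\theta\le C\sqrt\nu$ such that every class $\cC$ with $j$ pinned steps satisfies
\[
\log\|U_\cC\|\le Cj\log\tau+(1-\theta)\big(\log U^*+N/\tau\big)+\theta\big(\alpha\ell+\log M\big).
\]
\end{prop}
\begin{proof}
Multiply the wait arriving at $t$ by a variable $y_t$, and the hop arriving at $t$ by $z_t$, for $1\le t\le T$. Call the result $U(y,z)$, and put $y_t=1$ for $t\le0$. The steps of a path tile the interval $(t_0,t_e]$, so its weight is multiplied by
\[
\prod_{\text{waits}}y_t\prod_{\text{hops}}z_t=\Big(\prod_{t_0<r\le t_e}y_r\Big)\prod_{\text{hops}}z_t',\qquad z_t'=z_t\prod_{t-\tau<r\le t}y_r^{-1}.
\]
Let $\varepsilon_1=\varepsilon/(8\tau)$, and suppose that all $y_t$ and $z_t$ are within $\varepsilon_1$ of $1$. Then $|z_t'-1|\le(1-\varepsilon_1)^{-\tau-1}-1\le\varepsilon$, and hence
\begin{equation}\label{poly}
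\|U(y,z)\|\le(1+\varepsilon_1)^TU^*\le e^{N/\tau}U^* .
\end{equation}

Take the block of $U(y,z)$ given by the end points of $\cC$, and differentiate it once with respect to the variable of each pinned step. Set the variables of all other crossings equal to a single number $u$, and set the remaining variables equal to $1$. This yields a polynomial $F(u)$. It is the sum over the paths with these end points that contain all the pinned steps, each multiplied by $u$ to the number of its other crossings. In particular, $F(0)=U_\cC$.

Cauchy's inequality with \eqref{poly} gives the first of the following bounds, and \eqref{cross} gives the second:
\[
\max_{|u-1|\le\varepsilon_1}\|F(u)\|\le\varepsilon_1^{-j}e^{N/\tau}U^*,\qquad
\max_{|u|\le e^{\alpha\ell}}\|F(u)\|\le e^{\alpha\ell}M .
\]
Apply Hadamard's three circles theorem to the circles centered at $1$ with radii $\varepsilon_1$, $1$, and $e^{\alpha\ell}-1$. The middle circle passes through $0$, and the weight of the outer circle is
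\[
\theta=\frac{\log(1/\varepsilon_1)}{\log\big((e^{\alpha\ell}-1)/\varepsilon_1\big)}\le\frac{C\log\tau}{\alpha\ell}\le C\sqrt\nu .
\]
Since $\log(1/\varepsilon_1)\le C\log\tau$, the proposition follows.
\end{proof}

\section{Long propagation delays}\label{sec:main}

Call a path, itinerary, or class \emph{slow} if it has at most $C_1\sqrt\nu\,N$ crossings. By \eqref{scales} and \eqref{cross}, any other path has $w(\pp)\ge C_1N\log\tau-\ell$. By Lemma~\ref{lem:apriori} we can therefore fix $C_1$, independently of $\tau$, so that almost surely
\begin{equation}\label{fast}
\sum_{\pp\text{ not slow}}\|Z_\pp\|\le\tau^{-N}\qquad\text{for all large }N .
\end{equation}
There are few slow classes, and all of them see the network mix at the same rate.

\begin{prop}\label{prop:mix}
Assume (H3), let $\chi_+>\chi$, and let $\tau$ be sufficiently large. With probability tending to $1$ as $N\to\infty$, the following statements hold.
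\begin{enumerate}
\item There are at most $e^{C\omega N}$ slow classes, and each has at most $C\omega N/\log\tau$ pinned steps.
\item Every slow class satisfies $|Q_\cC|\le e^{N\chi_+}$.
\end{enumerate}
If (H4) holds and $\chi_-<\chi$, one may add that $|Q_\cC|\ge e^{N\chi_-}$ for every slow class.
\end{prop}
\begin{proof}
For $1/\tau\le x\le1$, the number of subsets of $\{1,\dots,T\}$ with at most $xN$ elements is at most
\begin{equation}\label{count}
(e\tau/x)^{xN}\le e^{CxN\log\tau}.
\end{equation}
So for large $N$ there are at most $e^{C\omega N/\log\tau}$ slow itineraries.

Fix one of them, with hop cells $I_1,\dots,I_k$. Given the switching chain up to the first time in $I_i$, this cell is unsettled with probability at most $2\ell\nu$. The number $Y$ of unsettled hop cells thus satisfies
\[
\E e^Y\le(1+2e\ell\nu)^N\le e^{C\omega N/\log\tau}.
\]
By a union bound there is a constant $C_2$ such that, with probability tending to $1$, every slow itinerary has $Y\le C_2\omega N/\log\tau$. We work on this event. Since $\sqrt\nu\le\omega/\log\tau$, the bound on the number of pinned steps follows.

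A \emph{schedule} is a slow itinerary together with times $r_i\in I_i$, all but at most $C_2\omega N/\log\tau$ of which are the left end points of their cells. The set of schedules is nonrandom, and by \eqref{count} it has at most $e^{C\omega N}$ elements. A slow class determines a schedule: take the actual arrival times in the unsettled cells, and the left end points elsewhere. Different classes give different schedules, which proves the first statement. Moreover,
\[
Q_\cC=Q_{r_k}\cdots Q_{r_1}.
\]

Now fix a schedule. The total length of a path is at least $T-\tau$, so \eqref{cross} gives $(1-C\omega)N\le k\le N$ for large $N$. For all but at most $C_1\sqrt\nu\,N$ indices $i$ we have $I_{i+1}=I_i+\tau$, and hence $|r_{i+1}-r_i-\tau|\le2\ell$. For these indices the transition probabilities from $\iota_{r_i}$ to $\iota_{r_{i+1}}$ differ from the $\tau$-step ones by at most $2\ell\nu$. By (H3) they are at most $1+o(1)$ times the corresponding entries of $\Pi$, where $o(1)$ refers to $\tau\to\infty$. For the other indices they are at most $C$ times the entries of $\Pi$, which are positive. Consequently, the law of $(\iota_{r_1},\dots,\iota_{r_k})$ has density at most $Ce^{o(1)N}$ with respect to the law of $(j_1,\dots,j_k)$.

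Apply Lemma~\ref{lem:ld} with a constant strictly between $\chi$ and $\chi_+$. It follows that $|Q_{r_k}\cdots Q_{r_1}|>e^{N\chi_+}$ has probability at most $Ce^{(o(1)-c)N}$, where $c>0$ does not depend on $\tau$. For large $\tau$, the sum of these probabilities over all schedules tends to zero. The lower bound follows in the same way from the second half of Lemma~\ref{lem:ld}.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Assume (H1), (H2), and (H3). Then, as $\tau\to\infty$,
\[
e^{\tau\lambda_\perp}\le(\varrho+o(1))\,e^{\tau\lambda_\parallel}+O(\tau^{-1/2}).
\]
If (H4) also holds, the two sides are equal, that is, \eqref{formula} holds. If in addition $\tau\lambda_\parallel$ is bounded below, as it is for chaotic solutions, then
\begin{equation}\label{limit}
\lim_{\tau\to\infty}\tau(\lambda_\perp-\lambda_\parallel)=\log\varrho .
\end{equation}
\end{thm}
\begin{proof}
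Put $\mu=\max\{\tau\lambda_\parallel,-\frac12\log\tau\}$. By Lemma~\ref{lem:apriori}, $|\mu|\le C\log\tau$, so $\theta|\mu|\le C\omega$. Fix $\chi_+>\chi$ and a large $\tau$.

By Lemma~\ref{lem:noise} and Markov's inequality, with probability at least $1/2$ we have $\log U^*\le\log\|U\|+CN/\tau$ for both $U=U_\parallel$ and $U=U_\perp$. Intersect this event with those of Lemma~\ref{lem:apriori}, \eqref{fast}, and Proposition~\ref{prop:mix}. The intersection has probability at least $1/3$ for all large $N$. On it, Proposition~\ref{prop:extract} gives, for every slow class,
\begin{align}
\log\|Z_\cC\|&\le(1-\theta)\log\|U_\parallel\|+C\omega N,\label{e1}\\
\log\big(|Q_\cC|\,\|Z_\cC\|\big)&\le(1-\theta)\log\|U_\perp\|+C\omega N.\label{e2}
\end{align}
Recall that $N^{-1}\log\|U\|$ converges almost surely to a constant. So an inequality between these quantities that holds with probability at least $1/3$ for all large $N$ passes to the limit.

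For the upper bound, \eqref{e1} yields $\|Z_\cC\|\le e^{N(\mu+C\omega)}$. Summing over the slow classes and using \eqref{fast},
\[
\|U_\perp\|\le e^{N(\mu+\chi_++C\omega)}+\tau^{-N}.
\]
For large $\tau$ the first term dominates, so $\tau\lambda_\perp\le\mu+\chi_++C\omega$. Since $\chi_+>\chi$ was arbitrary and $e^\mu\le e^{\tau\lambda_\parallel}+\tau^{-1/2}$, the first statement follows.

For the lower bound there is nothing to prove if $\varrho=0$ or $e^{\tau\lambda_\parallel}<\tau^{-1/2}$. Otherwise $\mu=\tau\lambda_\parallel$, and we fix $\chi_-<\chi$. With probability tending to $1$ we have $\|U_\parallel\|\ge e^{N(\mu-\omega)}\ge2\tau^{-N}$. By \eqref{fast} and the bound on the number of classes, some slow class satisfies $\|Z_\cC\|\ge e^{N(\mu-C\omega)}$. This class also has $|Q_\cC|\ge e^{N\chi_-}$, so \eqref{e2} gives
\[
(1-\theta)\,\tau\lambda_\perp\ge\mu+\chi_--C\omega .
\]
As $\theta|\mu|\le C\omega$ and $\theta\to0$, we obtain $\tau\lambda_\perp\ge\tau\lambda_\parallel+\chi_--o(1)$. Letting $\chi_-$ increase to $\chi$ proves \eqref{formula}. Finally, \eqref{limit} follows on dividing by $e^{\tau\lambda_\parallel}$.
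\end{proof}

Suppose that (H1)--(H4) hold and that $\tau\lambda_\parallel$ has a finite limit $\mu_\infty$. The theorem then says that, for all large delays, synchronization is stable if $\varrho<e^{-\mu_\infty}$ and unstable if $\varrho>e^{-\mu_\infty}$. The units enter through a single number, which can be measured on one unit with delayed self-feedback. The network enters only through the mixing rate of its dual chain. For $m=1$ this is the criterion \eqref{gap}, valid for every fixed network. In particular, no bipartite network, and more generally no periodic one, can synchronize a motion with $\mu_\infty>0$.

Switching gives thresholds that cannot be read from the spectra of the individual networks. Take three units. Let $P^{(1)}$ average units $1$ and $2$ and leave unit $3$ coupled to itself, and let $P^{(2)}$ do the same with units $1$ and $3$ interchanged. Both networks are disconnected. Suppose they are exchanged with probability $c/\tau$ per unit time, so that $\Pi_{12}=\Pi_{21}=(1-e^{-2c})/2$. On the plane $x_1+x_2+x_3=0$ the two matrices are orthogonal projections onto lines at an angle of $60^\circ$. Each change of matrix thus halves the norm of the product, and $\varrho=2^{-\Pi_{12}}$. For any units satisfying (H1) and (H2), the threshold is therefore
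\[
\mu_\infty=\tfrac12(1-e^{-2c})\log2 .
\]

Since the theorem concerns \eqref{var} alone, it also applies to linear consensus, $\dot x=-x+\kappa(t)P_t\,x(t-\tau)$, with independent gains uniform on $[1-1/\tau,1+1/\tau]$. Comparison with the two constant gains $1\pm1/\tau$ shows that $\tau\lambda_\parallel\to0$. Under (H3) and (H4) with $\varrho>0$, disagreement therefore evolves with the exponent $(\log\varrho+o(1))/\tau$.

\section{Strong chaos and processing delays}\label{sec:strong}

Let $\lambda_0=\lim t^{-1}\log\|A_t\cdots A_1\|$ be the exponent of the undelayed part. Condition (H1) forces $\lambda_0<0$, and the opposite case $\lambda_0>0$ is known as \emph{strong chaos} \cite{Heil11}. There, no network can help, whatever its switching speed.

\begin{thm}\label{thm:strong}
Assume (H2). Let $(Q_t)$ be any bounded stationary sequence of matrices that is independent of $(A,B,\kappa)$ and jointly ergodic with it. Then
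\[
\lambda_\perp\ge\lambda_0-C\,\frac{\log\tau}{\tau},
\]
where $C$ depends only on $K$.
\end{thm}
\begin{proof}
A path has at most $N$ hops, so $F(u)=U_\perp(u,\dots,u)$ is a polynomial of degree at most $N$. The maximum principle for $(u-1)^{-N}F(u)$ on $|u-1|\ge\varepsilon$ gives
\[
\|A_T\cdots A_1\|\le\|F(0)\|\le\varepsilon^{-N}U_\perp^* .
\]
By Lemma~\ref{lem:noise}, whose proof does not use $|Q_t|\le1$, and Markov's inequality, we conclude that $\tau\lambda_0\le\tau\lambda_\perp+(K+4)\log\tau+C/\tau$.
\end{proof}

This covers the nonlinear version of the processing delays in \cite{Atay},
\[
\dot x_i(t)=f(x_i(t))+\kappa(t)\sum_ja_{ij}(t)\big(g(x_j(t-\tau))-g(x_i(t-\tau))\big).
\]
Here $P_t$ is replaced by the negative of the Laplacian, and $\lambda_0$ is the Lyapunov exponent of an isolated unit. The synchronous motion does not depend on $\kappa$, so gain noise alone ensures (H2). If the isolated unit is chaotic, there is thus a delay beyond which none of these networks can synchronize it. With propagation delays and weak chaos, in contrast, Theorem~\ref{thm:main} gives stability at all large delays whenever $\varrho<e^{-\mu_\infty}$.

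\section{Noise-free networks}\label{sec:example}

One might suspect that (H2) is only a technical convenience. The following examples show that it cannot be dropped, even for a fixed pair of mutually coupled units, for which $Q=-1$ and $\varrho=1$.

\begin{prop}\label{prop:example}
Consider \eqref{disc} with $\sigma=0$, $n=2$, and $p_{12}=p_{21}=1$. There are smooth, compactly supported maps $f,g$ on $\mathbb R^6$, not depending on $\tau$, such that for every $\tau\ge2$ there is a stationary ergodic synchronous solution satisfying (H1) with
\[
\tau\lambda_\parallel=\frac{\tau}{\tau+1}\log2,\qquad\lambda_\perp=-\infty .
\]
There is another such pair $f,g$ for which the values of $\lambda_\parallel$ and $\lambda_\perp$ are interchanged.
\end{prop}
\begin{proof}
Write $x=(u,v,w,a,b,c)$. Let $H$ be a smooth function equal to $0$ near $0$ and to $1$ near $1$. Put $E=H(u)H(v)$ and $y=(a\pm b)/2$. For a map $\varphi$ of the line, define
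\begin{align*}
f(x)&=\big(0,\ 0,\ H(v),\ 0,\ 0,\ (1-E)H(v)\varphi(b)+E\varphi(y)\big),\\
g(x)&=\big(H(u),\ w,\ 0,\ (1-E)H(u)\varphi(a)+Ey,\ c,\ 0\big),
\end{align*}
and cut both maps off outside a large ball. The map $f$ takes values in the coordinates $w,c$ and, inside the ball, does not depend on them. So $A_tA_{t-1}=0$ along the solutions below, and (H1) holds.

There are synchronous solutions in which $u(t)$ is the indicator that $\tau$ divides $t$, $v(t)$ is the indicator that $\tau+1$ divides $t$, and $w(t)=v(t-1)$. Then $E=1$ exactly at the multiples of $T_0=\tau(\tau+1)$. Let $y_k$ be the value of $y$ at time $kT_0$. During the next period this value travels along two routes. It makes $\tau+1$ hops in the coordinate $a$, and it makes $\tau$ hops, each preceded by a wait, in the coordinates $c$ and $b$. On each route $\varphi$ is applied $\tau$ times, so both $a$ and $b$ equal $\varphi^\tau(y_k)$ at time $(k+1)T_0$.

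Consider the variational equation with $P_t$ replaced by a number $\gamma$. Perturbations of $u,v,w$ vanish after a finite time and do not affect the other coordinates, because $H'=0$ along the solution. Perturbations of $a$ and $b$ are propagated only from times with $u=1$ and $v=1$, respectively. Hence every surviving perturbation passes through the $y_k$, and over one period it is multiplied by
\[
\tfrac12\,\gamma^\tau(\gamma\pm1)\,(\varphi^\tau)'(y_k).
\]
The longitudinal mode is $\gamma=1$, and the transverse mode is $\gamma=-1$.

For the first example take the plus sign and $\varphi(y)=1-2y^2$, so that $y_{k+1}=\varphi^\tau(y_k)$. Give $y_0$ the arcsine law on $[-1,1]$, for which $\varphi$ is mixing with Lyapunov exponent $\log2$. A uniform time shift modulo $T_0$ makes the solution stationary and ergodic. The multiplier vanishes at $\gamma=-1$, and at $\gamma=1$ it gives $\lambda_\parallel=\tau\log2/T_0$. For the second example take the minus sign, $\varphi(y)=2y$, and $a=b=c=0$. The multiplier now vanishes at $\gamma=1$ and has modulus $2^\tau$ at $\gamma=-1$.
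\end{proof}

In the first example a bipartite network synchronizes a chaotic motion at arbitrarily long delays, which \eqref{gap} forbids. In the second, \eqref{gap} holds but synchronization is unstable. Both rest on an exact cancellation between two histories, the phenomenon that Lemma~\ref{lem:noise} and Proposition~\ref{prop:extract} exclude.

\section{Concluding remarks}

The proof explains why a Markov chain on the units appears in a problem whose coefficients have no fixed sign. Under weak chaos a perturbation spends almost all of its time in transit, so it takes one step on the network per delay. It can choose among many routes, but after coarse-graining the relevant ones have vanishing entropy per step, too little to select favorable stretches of the switching signal. Weak noise prevents these routes from cancelling. What remains is the growth of a single unit multiplied by the mixing rate of the chain.

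Several questions are left open. The exponent $4$ in (H3) comes from our choice of cell length, and we do not expect it to be optimal. For switching on the time scale of the units, the results of \cite{DHuys} indicate that averaging sets in and that a different formula is needed. We have not treated switching much slower than the delay, or delays that vary from link to link, as in the consensus problems of \cite{LAJ11}. It would also be useful to know when input noise alone can replace (H2), and to pass from the sign of $\lambda_\perp$ to a description of the basin of synchronization in the nonlinear system.

\end{document}
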